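\documentclass[a4paper]{article}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm,bm}
\usepackage{titlesec}
\titlelabel{\thetitle. }
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{shapes}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{figure}{section}
\numberwithin{equation}{section}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Mom}{\mathsf{Mom}}
\newcommand{\Inv}{\mathsf{Inv}}

\title{A sharp regularity threshold for generic faithfulness in linear acyclic
causal models with Gaussian and non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

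\begin{document}
\maketitle

\begin{abstract}
Cai, Gao and Hara \cite{CGH} learn the distribution-equivalence pattern of a linear
acyclic causal model with arbitrary continuous disturbances. Their algorithm starts from
conditional independence tests, and their guarantee requires both faithfulness and generic
coefficients. For Gaussian disturbances the first requirement follows from the second.
We determine how far this extends, in terms of the H\"older exponent $\alpha$ of the
distribution functions of the disturbances.

For every $\alpha<1$, we construct $2^{\Omega(p^2)}$ DAGs on $p$ variables that have
different skeletons and, for almost all coefficients, exactly the same conditional
independence relations. Every algorithm that takes its skeleton from these relations makes
$\Omega(p^2)$ errors on average. At $\alpha=1$ the obstruction disappears. For every DAG and
all fixed bounded densities with finite fourth moments, the unfaithful coefficients form a
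closed set of measure zero. The densities may be discontinuous and may have arbitrary supports.
\end{abstract}

\section{Introduction}
Constraint-based causal discovery reads a directed acyclic graph (DAG) off the conditional
independence (CI) relations of a distribution. It relies on faithfulness, the assumption that
each such relation comes from a d-separation. Under this assumption, the PC algorithm
\cite{SGS} recovers the d-separation-equivalence pattern (DSEP) of the DAG.

More can be learned in the linear model
\begin{equation}\label{eq:SEM}
  \bm{X}=B\bm{X}+\bm{\epsilon}
\end{equation}
with independent disturbances. If no disturbance is Gaussian, the DAG itself is identifiable
\cite{Shimizu}. If Gaussian and non-Gaussian disturbances are mixed, the identifiable object is
the distribution-equivalence pattern (DEP) of Hoyer et al.\ \cite{Hoyer}.
Cai, Gao and Hara \cite{CGH} obtain the DSEP from CI relations and then orient it in polynomial
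time. They allow arbitrary continuous disturbances. Their Theorem 3.6 states that, under
faithfulness, the output is the DEP outside a set of parameters of measure zero.

Since this theorem already discards a null set, one would like to delete faithfulness from its
hypotheses. Indeed, both \cite[Section 2]{Hoyer} and \cite[Section 4.1]{CGH} take it that randomly
drawn coefficients give a faithful model with probability one. The classical proof of this,
however, concerns partial correlations. It gives a statement about CI for Gaussian disturbances,
which is the case in which the DEP adds nothing to the DSEP. For other disturbances, a CI
relation need not make the partial correlation vanish, and the conditional distributions need not
depend analytically on $B$.

We show that the deletion is impossible in the generality of \cite{CGH}, and we locate the
regularity at which it becomes possible.
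\begin{itemize}
\item For every $\alpha<1$, there are disturbances with $\alpha$-H\"older distribution functions
and moments of all orders for which almost every coefficient matrix is unfaithful. Moreover,
the CI relations carry no information about $\Omega(p^2)$ of the adjacencies. Hence no other
CI-based procedure can replace the PC step successfully (Theorem \ref{thm:lower}).
\item If the distribution functions are Lipschitz and the fourth moments are finite, almost every
coefficient matrix is faithful, for every DAG (Theorem \ref{thm:generic}).
\end{itemize}
The second result covers Gaussian, uniform, Laplace, exponential and lognormal disturbances in any
combination. To our knowledge, it is the first measure-zero theorem for faithfulness that
applies to fixed noise densities with no analytic or parametric structure.
All statements concern population distributions.

Section 2 reviews earlier results on faithfulness. Section 3 presents the construction and the
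theorems, and Section 4 illustrates them. Section 5 lists the remaining questions.
All theorems are proved in the Appendix.

\subsection{Terminologies and notations}
Let $G=(V,E)$ be a DAG with $V=\{1,\dots,p\}$, and let $\bm{X}=(x_1,\dots,x_p)^\top$.
We write $Pa_w$ for the parents of $w$ and $Fa_w=Pa_w\cup\{w\}$ for its family. The set $Anc(T)$
consists of $T$ and all its ancestors. In \eqref{eq:SEM}, $b_{w,u}=0$ unless $u\to w\in E$, so
we regard $B$ as a point of $\R^E$. The laws of the disturbances are held fixed, and
``almost every'' (a.e.) refers to Lebesgue measure unless another measure is specified.

The model is \emph{faithful} if, for all disjoint $I,J,T\subset V$, the relation
$\bm{X}_I\indep\bm{X}_J\mid\bm{X}_T$ implies that $T$ d-separates $I$ and $J$ in $G$.
A \emph{CI algorithm} is a possibly randomized procedure whose only access to the distribution is
an oracle that decides such relations without error. Its number of queries is unrestricted.

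A law is \emph{$\alpha$-H\"older}, where $0<\alpha\le1$, if there is a constant $C$ such that every
interval of length $\delta$ has probability at most $C\delta^\alpha$. Such a law is continuous,
in the sense that its distribution function is. A law is $1$-H\"older if and only if it has a
bounded density.

\section{Related studies}
\subsection{Learning a DEP from a DSEP}
The PC-LiNGAM \cite{Hoyer} scores all DAGs represented by the DSEP. Algorithm 3 of \cite{CGH}
replaces this enumeration by Gaussianity tests and independence tests on regression residuals.
In both methods the second stage only orients edges. An adjacency lost in the first stage is
therefore lost from the output.

\subsection{Genericity of faithfulness}
Spirtes et al.\ \cite{SGS} proved that the unfaithful parameters of a linear Gaussian model form
a null set, and Meek \cite{Meek} did the same for discrete models. In both cases CI is a
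polynomial condition on the parameters, so one parameter value at which a relation fails is
enough.

The closest work is that of Boeken, Forr\'e and Mooij \cite{BFM}. They extend the measure-zero
theorem to sufficiently regular conditional exponential families that contain a faithful
parameter. They also prove that faithfulness is open and dense in several nonparametric classes
of Bayesian networks. Neither result settles the question for \eqref{eq:SEM}. With uniform or
lognormal disturbances, for example, the support moves with $B$, so the model is not an
exponential family. The nonparametric results perturb whole conditional distributions, and such
perturbations leave the linear model with its given noise.

Deterministic relations are a well-known source of additional CI relations \cite{GVP,BFM}.
Our construction uses this mechanism. Its new features are that every variable has its own
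continuous disturbance, that the relations persist for almost all coefficients, and that the
entire list of CI relations is shared by many DAGs.

\subsection{CI and partial correlation}
\label{sec:partial}
The covariance matrix of \eqref{eq:SEM} depends on the disturbances only through their variances.
Hence, for a.e.\ $B$, the vanishing partial correlations are exactly those implied by
d-separation \cite{SGS}. The DSEP can thus be found from partial correlations, as noted in
\cite{Hoyer}. Our lower bound does not apply to that variant of the first stage. It applies to the
CI version described in \cite[Section 2.1]{CGH}, which is the one targeted by nonparametric CI
tests.

Outside the Gaussian case the two notions differ. Kugler et al.\ \cite[Appendix B.2]{KHW} give a
faithful linear model with an extra vanishing covariance. Section \ref{sec:three} gives the
opposite phenomenon, a CI relation with nonzero partial correlation. Zhang et al.\ \cite{ZZG}
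relate CI to independence of residuals in non-Gaussian linear models, but they assume a
faithfulness condition. When the conditioning set is the parent set of one of the two variables,
CI is equivalent to the vanishing of a total effect \cite{Cancel}. We have to treat all
conditioning sets, including those that open colliders.

\section{Main Results}
\label{sec:main}
\subsection{A lower bound for H\"older disturbances}
Fix $\alpha\in(0,1)$. Let $\mu_\alpha$ be the law of
\[
  \sum_{k\ge0}\pm r^k,\qquad r=2^{-1/\alpha}<\tfrac12,
\]
where the signs are independent and uniform. This Cantor law has compact support and is
$\alpha$-H\"older. Choose integers $m>\alpha/(1-\alpha)$ and $N\ge1$.

For $F\subset\{1,\dots,N\}^2$, let $G_F$ be the DAG of the following model on $p=(m+2)N$ variables:
\begin{equation}\label{eq:example}
\begin{aligned}
  u_i&=\epsilon_{u_i} && (1\le i\le N),\\
  v_{ik}&=\gamma_{ik}u_i+\epsilon_{v_{ik}} && (1\le i\le N,\ 1\le k\le m),\\
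  y_l&=\sum_{i,k}\beta_{l,ik}v_{ik}+\sum_{i:(i,l)\in F}\lambda_{li}u_i+\epsilon_{y_l}
     && (1\le l\le N).
\end{aligned}
\end{equation}
We call the $u_i$ sources, the $v_{ik}$ mediators and the $y_l$ sinks. The disturbances of sources
and mediators have law $\mu_\alpha$. Those of the sinks are standard Gaussian. Different sets $F$
give different skeletons, and therefore different DSEPs and DEPs.

\begin{theorem}\label{thm:lower}
The models \eqref{eq:example} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $F\ne\emptyset$, the model is unfaithful to $G_F$ for a.e.\ $(\gamma,\beta,\lambda)$.
\item For a.e.\ $\gamma$ there is a set $\mathcal I(\gamma)$ of CI relations such that, for every
$F$ and a.e.\ $(\beta,\lambda)$, the model satisfies exactly the relations in $\mathcal I(\gamma)$.
\item Draw $F$ uniformly, and draw the coefficients independently from any fixed law with a
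density. Every CI algorithm returns the skeleton of $G_F$ with probability at most $2^{-N^2}$.
Its expected number of adjacency errors is at least $N^2/2=p^2/(2(m+2)^2)$.
\end{enumerate}
\end{theorem}

The construction rests on a dimension count. The disturbances of one source and its mediators lie
in a set of dimension $(m+1)\alpha<m$. For a.e.\ $\gamma$, the $m$ mediators therefore determine the
source almost surely. This step adapts the argument behind the probabilistic embedding theorem
of Bara\'nski, Gutman and \'Spiewak \cite{BGS}. Part (ii) requires in addition that no other
conditioning set reveals an edge $u_i\to y_l$.

\subsection{Generic faithfulness for bounded densities}
\begin{definition}
A law is \emph{regular} if it has a bounded density $f$ with
$t^2f(t)\in L^1(\R)\cap L^2(\R)$.
\end{definition}

Every bounded density with a finite fourth moment is regular, because
$\int t^4f^2\le\|f\|_\infty\int t^4f$.

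\begin{theorem}\label{thm:generic}
Let $G$ be any DAG, and fix a regular law for each disturbance. The set of $B\in\R^E$ for which
\eqref{eq:SEM} is unfaithful to $G$ is closed and has measure zero.

More precisely, the following holds for a.e.\ $B$. Whenever distinct vertices $i,j\notin T$ are
d-connected given $T$, there is $k\in\{1,2\}$ such that
\[
  \E[x_i^k\mid x_j,\bm X_T]\ne\E[x_i^k\mid\bm X_T]
\]
with positive probability.
\end{theorem}

Thus every d-connection is generically visible in a conditional mean or a conditional variance.

Without analyticity, a dependence at one value of $B$ says nothing about distant values. We
cannot, for instance, set the coefficients outside a d-connecting path to zero. The proof instead
moves a supposed independence along the path, varying one coefficient at a time. For fixed $j$
and $T$, it uses two properties:
\begin{itemize}
\item $\Mom(u)$: given $\bm X_T$, the first two moments of $x_u$ do not depend on $x_j$;
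\item $\Inv(w)$: the conditional law of $x_j$ given $\bm X_T$ is locally invariant under the
translation of $(x_j,\bm X_T)$ caused by shifting $\epsilon_w$.
\end{itemize}
The main step shows that they are equivalent for almost all parameters whenever $w\in Anc(T)$ and
$u\in Fa_w\setminus T$. So $\Mom$ passes between the members of a family, and eventually reaches
$j$, where it is false.

Varying one coefficient shears the distribution. The conditional moments then satisfy transport
equations, and the equivalence comes from differentiating an identity between them. The
densities have no derivatives, but for almost every shear the moments have half a derivative
in $L^2$. This is an elementary case of velocity averaging \cite{GLPS}. Half a derivative
suffices because the identity is bilinear.

\subsection{The threshold}
\begin{corollary}\label{cor:threshold}
For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the class of $\alpha$-H\"older laws with finite fourth
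moment. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\alpha=1$.
\item For every DAG and all disturbance laws in $\mathcal H_\alpha$, a.e.\ $B$ is faithful.
\item Some CI algorithm returns the DSEP for every DAG, all disturbance laws in
$\mathcal H_\alpha$, and a.e.\ $B$.
\end{enumerate}
\end{corollary}

Indeed, Theorem \ref{thm:generic} gives (i)$\Rightarrow$(ii), the PC algorithm gives
(ii)$\Rightarrow$(iii), and Theorem \ref{thm:lower} gives (iii)$\Rightarrow$(i).

For regular disturbances, any procedure that finds the DEP for a.e.\ faithful $B$ finds it for
a.e.\ $B$. Faithfulness is then a redundant hypothesis in \cite[Theorem 3.6]{CGH}. On
$\mathcal H_\alpha$ with $\alpha<1$ it cannot be removed, whichever CI algorithm and whichever
orientation rules are used.

\section{Examples}
\subsection{A complete DAG with three variables}
\label{sec:three}
For $\alpha<1/2$ we may take $m=N=1$, which gives
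\[
  u=\epsilon_u,\qquad v=\gamma u+\epsilon_v,\qquad y=\beta v+\lambda u+\epsilon_y .
\]
For almost all coefficients, the only CI relation is $u\indep y\mid v$. The partial covariance of
$u$ and $y$ given $v$ is nevertheless $\lambda\Var(u)/(1+\gamma^2)\ne0$. Each edge has an endpoint
with a non-Gaussian disturbance, so the DEP is the whole DAG. The PC algorithm removes one of its
edges, as shown in Figure \ref{fig:three}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \node[draw,diamond] (u) at (0,0) {$u$};
  \node[draw,diamond] (v) at (1.3,1.3) {$v$};
  \node[draw,circle]  (y) at (2.6,0) {$y$};
  \draw[thick,->] (u)--(v); \draw[thick,->] (v)--(y); \draw[thick,->] (u)--(y);
  \node at (1.3,-1) {(a) true DAG and DEP};
  \node[draw,diamond] (u2) at (6,0) {$u$};
  \node[draw,diamond] (v2) at (7.3,1.3) {$v$};
  \node[draw,circle]  (y2) at (8.6,0) {$y$};
  \draw[thick] (u2)--(v2); \draw[thick] (v2)--(y2);
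  \node at (7.3,-1) {(b) output of the PC algorithm};
\end{tikzpicture}
\caption{The PC algorithm with an exact CI oracle loses an edge for almost all coefficients.
The disturbance is $\mu_\alpha$ at a diamond and Gaussian at a circle.}
\label{fig:three}
\end{figure}

\subsection{Disturbances used in simulations}
The experiments of \cite{CGH} combine Gaussian and centered lognormal disturbances and draw the
coefficients from $U(0.5,1)$. Both laws are regular, so Theorem \ref{thm:generic} proves that those
models are faithful with probability one. Uniform, Laplace and exponential laws are also regular,
as are finite Gaussian mixtures and Student laws with more than two degrees of freedom.

The convolution of $\mu_\alpha$ with a uniform law on an arbitrarily short interval is regular too.
After this smoothing, the models \eqref{eq:example} are faithful for almost all coefficients.

\section{Conclusion}
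We have determined the H\"older regularity at which generic coefficients make a linear acyclic
model faithful. Below the Lipschitz level, faithfulness is a real restriction in the
identifiability theorem of \cite{CGH}, and CI relations can miss quadratically many edges. At the
Lipschitz level it follows from genericity under a moment condition.

Our theorems do not cover unbounded densities or infinite variances. They also leave open the
singular laws that are $\alpha$-H\"older for all $\alpha<1$ at once. Our construction uses about
$1/(1-\alpha)$ variables for each hidden source, and we do not know the critical exponent when the
number of variables is fixed. Finally, Theorem \ref{thm:generic} gives no lower bound on the
strength of the dependences, which a finite-sample guarantee would need.

\appendix
\section{Appendix}
Section \ref{app:lower} proves Theorem \ref{thm:lower}. The remaining sections prove
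Theorem \ref{thm:generic} and can be read independently of it.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Let $K$ be the support of $\mu_\alpha$.

\begin{lemma}\label{lem:decode}
The law $\mu_\alpha$ is $\alpha$-H\"older. Let $u,\eta_1,\dots,\eta_m$ be independent with law
$\mu_\alpha$, where $(m+1)\alpha<m$. For a.e.\ $\gamma\in\R^m$, the variable $u$ is almost surely
equal to a Borel function of $\gamma u+\eta$.
\end{lemma}
\begin{proof}
Two sums that differ in one of their first $k$ signs are at distance at least $c_0r^{k-1}$, where
$c_0=2(1-2r)/(1-r)>0$. Any shorter interval thus has probability at most $2^{-k}=r^{k\alpha}$.
This proves the first claim.

The set $K^{m+1}$ is covered by $2^{k(m+1)}$ cubes of side $O(r^k)$. A Lipschitz image in $\R^m$ of
any subset of it therefore has outer measure $O(r^{k(m-(m+1)\alpha)})$ for every $k$, and is null.

For $\delta>0$, let $Z_\delta$ consist of the $(\gamma,u,\eta)\in\R^m\times K^{m+1}$ for which some
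$(u',\eta')\in K^{m+1}$ satisfies $|u-u'|\ge\delta$ and $\gamma u+\eta=\gamma u'+\eta'$. It is closed
by compactness. Its section at $(u,\eta)$ is the image of
$\{(u',\eta')\in K^{m+1}:|u-u'|\ge\delta\}$ under the Lipschitz map $(\eta'-\eta)/(u-u')$, so this
section is null. By Fubini's theorem, for a.e.\ $\gamma$ we have
$(\gamma,u,\eta)\notin\bigcup_nZ_{1/n}$ almost surely. Then, with $v=\gamma u+\eta$,
\[
  u=\min\{u'\in K: v-\gamma u'\in K^m\}.
\]
The right side is lower semicontinuous in $v$ on its compact domain, hence Borel.
\end{proof}

Fix $\gamma$ in \eqref{eq:example} such that all its entries are nonzero and each source is almost
surely a function of its mediators. By Lemma \ref{lem:decode}, a.e.\ $\gamma$ qualifies. Let $H$ be
the set of sources and mediators. These variables are bounded, and their joint law does not depend
on $F$ or on $\omega=(\beta,\lambda)$. An \emph{elementary} relation is one of the form
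$x\indep x'\mid S$ with distinct single variables $x,x'\notin S$. Put $S_H=S\cap H$.

\begin{lemma}\label{lem:analytic}
For fixed $F$, an elementary relation holds either for every $\omega$ or only on a null set
of $\omega$.
\end{lemma}
\begin{proof}
Write $y_l=L_l+\epsilon_{y_l}$, and let $\phi$ be the standard Gaussian density. Given $S_H=s$ and
the values $t$ of the sinks in $S$, the characteristic function of $(x,x')$ is
$\Psi(\xi,\xi')/\Psi(0,0)$, where
\[
  \Psi(\xi,\xi')=\E\Big[e^{\mathrm i\xi x+\mathrm i\xi'x'}\prod_{y_l\in S}\phi(t_l-L_l)
  \,\Big|\,S_H=s\Big].
\]
This is an entire function of $\omega$, since $L_l$ is linear in $\omega$ and $H$ is bounded.
The relation holds if and only if
\[
  \Psi(\xi,\xi')\Psi(0,0)=\Psi(\xi,0)\Psi(0,\xi')
\]
for all rational $\xi,\xi'$ and a.e.\ $(s,t)$. Here the reference measure is the product of the law
of $S_H$ and Lebesgue measure, which does not depend on $\omega$. Suppose that the relation holds on
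a set of $\omega$ of positive measure. By Fubini's theorem, for a.e.\ $(s,t)$ the identities hold on
a set of $\omega$ of positive measure. By analyticity they then hold for all $\omega$.
\end{proof}

\begin{lemma}\label{lem:witness}
Suppose that $x\indep x'\mid S$ is of none of the following kinds.
\begin{enumerate}[label=(\Roman*)]
\item No sink belongs to $S\cup\{x,x'\}$.
\item One of $x,x'$ is a source that is almost surely a function of $S_H$.
\item $S$ contains all mediators.
\end{enumerate}
Then the relation fails for some $\beta$ when $\lambda=0$.
\end{lemma}
\begin{proof}
If $x$ is a mediator, put $x^*=x$. Its own disturbance makes $\Var(x\mid S_H)>0$ almost surely.
If $x$ is a source, then $\Var(x\mid S_H)>0$ with positive probability, because (II) is excluded.
In particular one of its mediators is outside $S$, and we let $x^*$ be that mediator. In both cases
$x^*=\kappa x+\zeta$, where $\kappa\ne0$ and $\zeta$ is bounded and independent of $(x,S_H)$.
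If $x'\in H$, define $x'^*=\kappa'x'+\zeta'$ in the same way.

Below, all entries of $\beta$ that are not specified are zero. A sink with only zero coefficients
is independent of everything else and can be dropped from $S$.

\emph{Case 1: $x$ is a sink and $x'\in H$, or conversely.} Set $x=x'^*+\epsilon_x$. Then
$\Cov(x,x'\mid S)=\kappa'\Var(x'\mid S_H)$, which is nonzero with positive probability.

\emph{Case 2: $x$ and $x'$ are sinks.} Choose a mediator $v\notin S$, and set $x=v+\epsilon_x$ and
$x'=v+\epsilon_{x'}$. Then $\Cov(x,x'\mid S)=\Var(v\mid S_H)>0$.

\emph{Case 3: $x,x'\in H$ and $S$ contains a sink $y$.} If $x$ and $x'$ are dependent given $S_H$,
take $\beta=0$. So assume $x\indep x'\mid S_H$. The pair cannot consist of a source $u_i$ and its
own mediator $v_{ik}$, since their conditional covariance is $\gamma_{ik}\Var(u_i\mid S_H)$. Set
\[
  y=x^*+x'^*+\epsilon_y=\kappa x+\kappa'x'+\eta,\qquad\eta=\zeta+\zeta'+\epsilon_y .
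\]
Then $\eta$ is independent of $(x,x',S_H)$. It is a standard Gaussian plus an independent bounded
variable, so its density $h$ is positive and continuous, and
\begin{equation}\label{eq:tail}
  \log h(t)=-t^2/2+O(1+|t|).
\end{equation}

With positive probability, the conditional laws $\nu$ and $\nu'$ of $x$ and $x'$ given $S_H$ are
both nondegenerate. For two sources this uses the independence of the blocks
$(u_i,v_{i1},\dots,v_{im})$. Given also $y=t$, the law of $(x,x')$ has density proportional to
$h(t-\kappa x-\kappa'x')$ with respect to $\nu\otimes\nu'$. Suppose that this is a product law for
a.e.\ $t$. Take two points in the support of $\nu$ and two in that of $\nu'$. By continuity, we get
$a,b\ne0$ with
\[
  h(t+a+b)h(t)=h(t+a)h(t+b)\qquad(t\in\R).
\]
Then $\log h(t+a)-\log h(t)$ is continuous and periodic, hence bounded. This gives
$\log h(t)=O(1+|t|)$, contradicting \eqref{eq:tail}.
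\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}}

The truth of a relation of kind (I) does not depend on $F$ or $\omega$. A relation of kind (II)
always holds. So does one of kind (III), because $S$ then determines $H$, and the sinks are
mutually independent given $H$. In particular $u_i$ and $y_l$ are independent given the mediators,
even when they are adjacent. This proves (i).

By Lemmas \ref{lem:analytic} and \ref{lem:witness}, every other elementary relation fails for each
$F$ and a.e.\ $\omega$. Elementary relations determine all the others: by weak union, decomposition
and contraction, $I\indep J\mid S$ holds if and only if $x\indep x'\mid S'$ for all $x\in I$,
$x'\in J$ and $S\subset S'\subset(S\cup I\cup J)\setminus\{x,x'\}$. This proves (ii).

In (iii), the oracle almost surely answers according to $\mathcal I(\gamma)$. The output is
therefore independent of the $N^2$ independent uniform bits that specify $F$. Both bounds follow.
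\hfill\qed

\subsection{A lemma on sheared densities in the plane}
We recall some facts on the Sobolev space $H^{1/2}(\R)$. Its norm is equivalent to the sum of the
$L^2$ norm and the seminorm $(\iint|F(s)-F(t)|^2|s-t|^{-2}ds\,dt)^{1/2}$. Differentiation maps it
continuously into its dual $H^{-1/2}$, and we write $\langle\cdot,\cdot\rangle$ for the pairing.
The formula for the seminorm gives
\begin{equation}\label{eq:algebra}
 \|F_1F_2\|_{H^{1/2}}\le C\big(\|F_1\|_\infty\|F_2\|_{H^{1/2}}+\|F_2\|_\infty\|F_1\|_{H^{1/2}}\big).
\end{equation}

For an open set $\Omega\subset\R$, let $\mathcal A(\Omega)$ consist of the continuous functions on
$\Omega$ that are locally in $H^{1/2}$. It is closed under products and under reciprocals of positive
functions. Mollifications of its elements converge locally, both uniformly and in $H^{1/2}$. By
\eqref{eq:algebra}, their products converge in the same sense. Passing to the limit in the ordinary
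product rule gives
\begin{equation}\label{eq:leibniz}
  \langle(F_1F_2)',\psi\rangle=\langle F_1',F_2\psi\rangle+\langle F_2',F_1\psi\rangle
\end{equation}
for $F_1,F_2,\psi\in\mathcal A(\Omega)$ with $\psi$ of compact support.

\begin{lemma}\label{lem:plane}
Let $0\le\sigma\le\rho$ be Borel functions of $(\xi,\tau)\in\R^2$ with
$(1+\xi^2)\rho\in L^1\cap L^2$. For $k=0,1,2$, put
\[
  M_k(\theta,c)=\int\xi^k\rho(\xi,c-\theta\xi)\,d\xi,\qquad
  N_k(\theta,c)=\int\xi^k\sigma(\xi,c-\theta\xi)\,d\xi .
\]
Assume that these integrals converge absolutely and are continuous on $\Theta\times\R$, where
$\Theta\subset\R$ is open. For a.e.\ $\theta\in\Theta$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $N_kM_0=N_0M_k$ for $k=1,2$ and all $c$.
\item $q=N_0/M_0$ is locally constant in $c$ on $\Omega_\theta=\{c:M_0(\theta,c)>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Theta$ is a bounded interval. Where $M_0=0$, all six functions vanish.
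Where $M_0>0$, we have
\begin{equation}\label{eq:det}
  M_0M_2-M_1^2>0,
\end{equation}
because the measure $\rho(\xi,c-\theta\xi)d\xi$ is not a point mass.

For a test function $\varphi$ on $\Theta\times\R$, the integral of
$\frac{d}{d\theta}\varphi(\theta,\tau+\theta\xi)$ over $\theta$ is zero. Integrating this against
$\xi^k\rho$ and $\xi^k\sigma$ gives, in the sense of distributions,
\begin{equation}\label{eq:transport}
  \partial_\theta M_k=-\partial_cM_{k+1},\qquad
  \partial_\theta N_k=-\partial_cN_{k+1}\qquad(k=0,1).
\end{equation}

\medskip\noindent
\emph{(b) implies (a).} For $I=[c_1,c_2]$, write $F[I]=\int_IF\,dc$ and
$\Delta_IF=F(c_2)-F(c_1)$. By \eqref{eq:transport} and continuity, $M_k[I]$ is a $C^1$ function of
$\theta$ with derivative $-\Delta_IM_{k+1}$ for $k=0,1$, and likewise for $N_k[I]$. Consider the
countably many $C^1$ functions
\[
  \Phi_{k,I,I'}(\theta)=N_k[I]\,M_0[I']-M_k[I]\,N_0[I'],
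\]
where $k\in\{0,1\}$ and $I,I'$ have rational endpoints. The zeros of a $C^1$ function at which its
derivative is nonzero are isolated, hence countable. Discard all such values of $\theta$.

Suppose that (b) holds at one of the remaining values. Let $C$ be a component of $\Omega_\theta$,
let $q$ be the constant on $C$, and put $R_k=N_k-qM_k$. Each end of $C$ is approached by rational
points along which $R_1$ and $R_2$ tend to zero. At a finite end this follows from continuity and
$M_0=0$. At an infinite end it follows because $|R_1|+|R_2|$ is continuous and integrable in $c$.

We have $R_0=0$ on $C$. Assume that $R_k=0$ on $C$, where $k\in\{0,1\}$. For $I,I'\subset C$, the
function $\Phi_{k,I,I'}$ vanishes at $\theta$, and so does its derivative. The latter equation reads
\[
  M_0[I']\,\Delta_IR_{k+1}=M_k[I]\,\Delta_{I'}R_1 .
\]
Let $I'$ exhaust $C$ along the points just chosen. The right side tends to zero, while $M_0[I']$
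has a positive limit. So $R_{k+1}$ is constant on $C$, and its behavior at the ends makes the
constant zero. Taking $k=0$ and then $k=1$ proves (a).

\medskip\noindent
\emph{(a) implies (b).} Let $F_k$ be the Fourier transform of $\xi^k\rho$ on $\R^2$. It is bounded
and square integrable. The Fourier transform of $M_k(\theta,\cdot)$ at $s$ is $F_k(\theta s,s)$, and
\[
  \iint|s|\,|F_k(\theta s,s)|^2\,d\theta\,ds=\|F_k\|_{L^2}^2<\infty .
\]
Using boundedness for $|s|\le1$, we obtain $M_k\in L^2(\Theta;H^{1/2})$ for $k=0,1,2$. By
\eqref{eq:transport}, $\partial_\theta M_k\in L^2(\Theta;H^{-1/2})$ for $k=0,1$. The same holds
for $N_k$.

For $\psi\in C_c^\infty(\R)$, put $Q_\psi(\theta)=\int\psi\,(N_1M_0-N_0M_1)\,dc$. This function is
locally absolutely continuous. With primes denoting $\partial_c$, its derivative is a.e.\ equal to
\begin{equation}\label{eq:Q}
  -\langle N_2',\psi M_0\rangle-\langle M_1',\psi N_1\rangle
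  +\langle N_1',\psi M_1\rangle+\langle M_2',\psi N_0\rangle .
\end{equation}
This is the usual product rule in a dual pair of spaces (cf.\ \cite{LM}). To check it, mollify in
$\theta$ and differentiate. Each pairing converges locally in $L^1(d\theta)$ by the Cauchy--Schwarz
inequality.

An absolutely continuous function has derivative zero a.e.\ on its zero set. Apply this to a
countable set of $\psi$ that is $C^1$-dense among the test functions supported in $[-n,n]$, for each
$n$. For a.e.\ $\theta$ satisfying (a), all six functions lie in $H^{1/2}$ and \eqref{eq:Q} vanishes
for every $\psi\in C_c^\infty(\R)$. By mollification and \eqref{eq:algebra}, it also vanishes for every
compactly supported $\psi\in\mathcal A(\Omega_\theta)$.

Fix such a $\theta$. Then $q\in\mathcal A(\Omega_\theta)$ and $N_k=qM_k$. By \eqref{eq:leibniz},
\begin{align*}
  \langle N_2',\psi M_0\rangle&=\langle q',\psi M_0M_2\rangle+\langle M_2',\psi N_0\rangle,\\
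  \langle N_1',\psi M_1\rangle&=\langle q',\psi M_1^2\rangle+\langle M_1',\psi N_1\rangle .
\end{align*}
Substituting into \eqref{eq:Q} gives $\langle q',\psi(M_0M_2-M_1^2)\rangle=0$. By \eqref{eq:det}, we may
take $\psi=\chi/(M_0M_2-M_1^2)$ for any $\chi\in C_c^\infty(\Omega_\theta)$. Hence $q'=0$ on
$\Omega_\theta$, which is (b).
\end{proof}

\subsection{Basic facts on conditional distributions in the linear model}
From now on the disturbances are regular, and we fix bounded Borel densities $f_1,\dots,f_p$.

It is convenient to let the scales of the variables vary too. Let $\mathcal W$ be the set of
$p\times p$ matrices $W$ such that $W_{wu}\ne0$ exactly when $u\in Fa_w$. It is an open subset of
$\R^{|E|+p}$. Put $\bm X=W^{-1}\bm\epsilon$. Each $W$ factors uniquely as $(I-B)\Lambda$ with
$\Lambda$ diagonal, and this factorization is a diffeomorphism. The matrix $\Lambda$ only rescales
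the variables. It therefore suffices to prove the second assertion of Theorem \ref{thm:generic}
for a.e.\ $W$.

The entry $(W^{-1})_{lw}$ is zero unless $w\in Anc(l)$. If $w\in Anc(l)$, it is a nonzero rational
function of $W$, as one sees by taking $\Lambda=I$ and positive edge coefficients. Let
$\mathcal W^\circ$ be the open set of full measure on which all these entries are nonzero.

Fix $T\subset V$, put $U=V\setminus T$, and fix $j\in U$. For $z\in\R^T$, define
\[
  \mathcal J_W[h](z)=\int h(x_U)\prod_{l\in V}f_l\big((Wx)_l\big)\,dx_U,\qquad x=(x_U,z).
\]
Then $|\det W|\,\mathcal J_W[1]$ is a density of $\bm X_T$. Where it is positive,
$\mathcal J_W[h]/\mathcal J_W[1]$ defines a version of the conditional law of $\bm X_U$ given
$\bm X_T=z$. We always use this version.

\begin{lemma}\label{lem:cont}
Let $(W^n,z^n)\to(W,z)$ in $\mathcal W\times\R^T$. Assume that
$\sum_{t\in T}W^n_{lt}z^n_t$ does not depend on $n$ whenever $Fa_l\subset T$. Let $h_n\to h$ locally
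uniformly, where the $h_n$ are continuous and $|h_n|\le C(1+|x_U|^2)$. Then the integrals converge
absolutely, and $\mathcal J_{W^n}[h_n](z^n)\to\mathcal J_W[h](z)$.
\end{lemma}
\begin{proof}
The block $W_{UU}$ is invertible by acyclicity. Change variables to $e=(Wx)_U$, and regard the
integral as one against the probability measure $\prod_{l\in U}f_l(e_l)\,de$. The Jacobian and the
affine map $e\mapsto x_U$ depend continuously on $(W,z)$.

The factors with $Fa_l\subset T$ do not depend on $n$. Every other $l\in T$ has a parent in $U$,
so its factor is $f_l\circ\ell^n$, where the affine functions $\ell^n$ converge to a nonconstant
affine function $\ell$. We claim that $f_l\circ\ell^n\to f_l\circ\ell$ locally in $L^1(de)$. This is
clear for continuous compactly supported functions in place of $f_l$. It extends by density, since
$\int_{|e|\le R}|f\circ\ell^n|\,de\le C_R\|f\|_{L^1}$ for large $n$.

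The integrands thus converge in probability. They are bounded by a constant times $1+|e|^2$, which
is integrable. Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lem:L2}
Fix $W\in\mathcal W$, $u\in U$ and $z,a\in\R^T$ with $a\ne0$. Put
\begin{equation}\label{eq:rho}
  \rho(\xi,\tau)=\int\prod_{l\in V}f_l\big((Wx)_l\big)\,dx_{U\setminus\{u\}},
  \qquad x_u=\xi,\quad x_T=z+\tau a .
\end{equation}
Then $(1+\xi^2)\rho\in L^1(\R^2)\cap L^2(\R^2)$.
\end{lemma}
\begin{proof}
Write $e_l=(Wx)_l$. Since $1+x_u^2\le C\sum_l(1+e_l^2)$, it suffices to treat the weight
$1+e_{l_0}^2$ for one index $l_0$. The affine space $\{x:x_T\in z+\R a\}$ has dimension $|U|+1$.
Choose $|U|+1$ of the functions $e_l$ as coordinates on it, including $e_{l_0}$ unless it is
constant there. Bound all the other factors by constants.

What remains is a product of functions in $L^1(\R)\cap L^2(\R)$, one for each coordinate. The affine
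map from these coordinates to $(\xi,\tau)$ is surjective, so it is invertible on some pair of them.
The image of the product is therefore the convolution of a function in
$L^1(\R^2)\cap L^2(\R^2)$ with a finite measure. It belongs to the same space.
\end{proof}

We now define the two properties precisely. Let $\mathcal T$ be the countable family of functions
$(1+\cos st)/2$ and $(1+\sin st)/2$ of $t$, with $s$ rational. They take values in $[0,1]$ and
determine finite signed measures on $\R$.

\begin{definition}
For $u\in U$, the property $\Mom(u)$ means that
$\E[x_u^k\mid x_j,\bm X_T]=\E[x_u^k\mid\bm X_T]$ almost surely for $k=1,2$.
\end{definition}

Equivalently, at a.e.\ $z$,
\begin{equation}\label{eq:mom}
  \mathcal J_W[x_u^kg(x_j)]\,\mathcal J_W[1]=\mathcal J_W[x_u^k]\,\mathcal J_W[g(x_j)]
  \qquad(k=1,2,\ g\in\mathcal T).
\end{equation}
At a given $z$, condition \eqref{eq:mom} is equivalent to the same condition for all bounded Borel
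$g$. It is thus unchanged if all members of $\mathcal T$ are translated by one constant.
Note that $\Mom(j)$ never holds, because $(x_j,\bm X_T)$ has a density.

Next let $W\in\mathcal W^\circ$, and let $w\in Anc(T)$ with $Fa_w\cap U\ne\emptyset$. Let $d$ be column
$w$ of $W^{-1}$, and put $a=d_T$, which is nonzero. If $Fa_l\subset T$, then $l\ne w$, and so
\begin{equation}\label{eq:const}
  \sum_{t\in T}W_{lt}a_t=(Wd)_l=0 .
\end{equation}
Lemma \ref{lem:cont} therefore applies along every line $z+\R a$.

\begin{definition}
The line $z+\R a$ is \emph{invariant} if the conditional law of $x_j-cd_j$ given $\bm X_T=z+ca$ is
locally constant in $c$ on the open set $\{c:\mathcal J_W[1](z+ca)>0\}$. The property $\Inv(w)$ means
that $z+\R a$ is invariant for a.e.\ $z$.
\end{definition}

Invariance of a line is unaffected by moving its base point or by multiplying $d$ by a nonzero
constant. By continuity, it can be checked using rational values of $c$ and functions in
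$\mathcal T$. It is therefore a Borel condition on $(W,z)$, and so is \eqref{eq:mom}. Consequently
$\Mom(u)$ and $\Inv(w)$ define Borel sets of matrices, which justifies the uses of Fubini's theorem
below.

\subsection{Proof of Theorem \ref{thm:generic}}
We first describe the effect of varying one entry of $W$. Fix $W\in\mathcal W^\circ$ and
$u\in Fa_w$, and let $d$ be column $w$ of $W^{-1}$. Let $\bm e_l$ denote the $l$th unit vector, and put
\[
  \kappa=1+\theta d_u,\qquad W(\theta)=W-\frac{\theta}{\kappa}\,\bm e_w\bm e_u^\top .
\]
Here $\kappa=1$ if $u\ne w$. Direct multiplication gives
\begin{equation}\label{eq:shear}
  W(\theta)(x+\theta x_ud)=Wx\qquad(x\in\R^p).
\end{equation}
So, for the same disturbances, the variables under $W(\theta)$ are $\bm X+\theta x_ud$, and column
$w$ of $W(\theta)^{-1}$ is $\kappa d$.

The set $\Theta=\{\theta:\kappa\ne0,\ W(\theta)\in\mathcal W^\circ\}$ has finite complement. The map
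$\theta\mapsto\theta/\kappa$ is a M\"obius transformation. Hence $W(\theta)$ runs diffeomorphically over
the line through $W$ in the coordinate $(w,u)$, apart from finitely many points. By Fubini's
theorem, a Borel property holds for a.e.\ matrix if it holds for a.e.\ $\theta$ in each such family.

\begin{lemma}\label{lem:transfer}
Let $w\in Anc(T)$ and $u\in Fa_w\cap U$. For a.e.\ $W$, the properties $\Mom(u)$ and $\Inv(w)$ are
equivalent.
\end{lemma}
\begin{proof}
Consider a family $W(\theta)$ as above, and put $a=d_T$. Fix $z\in\R^T$ and $g\in\mathcal T$. Define
$\rho$ by \eqref{eq:rho}, and define $\sigma$ by inserting the factor $g(x_j-\tau d_j)$ into that
integral. Lemma \ref{lem:L2} gives the integrability required in Lemma \ref{lem:plane}.

In the integrals $M_k$ and $N_k$ we have $\tau=c-\theta x_u$. Substitute $x'=x+\theta x_ud$. Then
\[
  x'_T=z+ca,\qquad x'_u=\kappa x_u,\qquad x'_j-cd_j=x_j-\tau d_j,
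\]
and the map $x_U\mapsto x'_U$ has determinant $\kappa$. By \eqref{eq:shear}, for every
$(\theta,c)\in\Theta\times\R$,
\begin{align*}
  M_k(\theta,c)&=|\kappa|^{-1}\kappa^{-k}\,\mathcal J_{W(\theta)}[x_u^k](z+ca),\\
  N_k(\theta,c)&=|\kappa|^{-1}\kappa^{-k}\,\mathcal J_{W(\theta)}[x_u^k\,g(x_j-cd_j)](z+ca).
\end{align*}
Only row $w$ of $W(\theta)$ depends on $\theta$. By \eqref{eq:const} and Lemma \ref{lem:cont}, these
integrals converge absolutely and are continuous on $\Theta\times\R$. So Lemma \ref{lem:plane}
applies.

Its condition (a), for all $g\in\mathcal T$, says that \eqref{eq:mom} holds for $W(\theta)$ at every
point of $z+\R a$. Its condition (b), for all $g\in\mathcal T$, says that this line is invariant for
$W(\theta)$. For each $z$, these two statements are equivalent for a.e.\ $\theta$. By Fubini's
theorem, for a.e.\ $\theta$ they are equivalent for a.e.\ $z$.

Finally, \eqref{eq:mom} holds at a.e.\ $z$ if and only if it holds on the whole line $z+\R a$ for
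a.e.\ $z$. To see this, take rational $c$ first and then use continuity along the line.
\end{proof}

\begin{lemma}\label{lem:outside}
Let $u\in U$, and let $w\notin Anc(T)$ be a child of $u$. For a.e.\ $W$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $w\in Anc(j)$, then $\Mom(u)$ fails.
\item If $w\notin Anc(j)$, then $\Mom(w)$ implies $\Mom(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the family $W(\theta)$ we now have $d_T=0$ and $d_u=0$. So $\bm X_T$ and $x_u$ do not depend
on $\theta$.

(i) The property $\Mom(u)$ at $W(\theta)$ implies
\[
  \E\big[\Cov(x_u,\,x_j+\theta d_jx_u\mid\bm X_T)\big]=0 .
\]
The left side is affine in $\theta$ with slope $d_j\,\E[\Var(x_u\mid\bm X_T)]\ne0$. It vanishes for
only one $\theta$.

(ii) Here $x_j$ does not depend on $\theta$ either. Let
$\Pi=\E[\,\cdot\mid x_j,\bm X_T]-\E[\,\cdot\mid\bm X_T]$. The property $\Mom(w)$ at $W(\theta)$ says that
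$\Pi\big((x_w+\theta d_wx_u)^k\big)=0$ for $k=1,2$. If this holds for three values of $\theta$, the
leading coefficients vanish. Since $d_w\ne0$, we get $\Pi(x_u^k)=0$, which is $\Mom(u)$ for every
$\theta$. So the implication fails for at most two values of $\theta$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:generic}}

Take $W$ outside the finitely many null sets in Lemmas \ref{lem:transfer} and \ref{lem:outside}, for
all choices of $j$, $T$, $u$ and $w$. Fix $j$ and $T$, and let $R$ be the set of $u\in U$ that satisfy
$\Mom(u)$. We know that $j\notin R$. Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:family}
  w\in Anc(T),\quad Fa_w\cap R\ne\emptyset\quad\Longrightarrow\quad Fa_w\cap U\subset R .
\end{equation}

Suppose that $i\in R$ is d-connected to $j$ given $T$. There is then a walk from $i$ to $j$ whose
colliders lie in $T$ and whose other vertices lie in $U$ (cf.\ \cite{Shachter}). To obtain it from a
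d-connecting path, go from each collider along a shortest directed path to $T$ and back.

Let $u\in R$ be a vertex of the walk. We show that the next vertex outside $T$ also lies in $R$.
\begin{enumerate}[label=(\roman*)]
\item The walk continues as $u\to w\leftarrow u'$ with $w\in T$. Then $u'\in U$, and
\eqref{eq:family} gives $u'\in R$.
\item The walk continues as $u\to w$ with $w\in U$. From $w$ it follows the arrows until it meets
$T$ or ends at $j$, so $w\in Anc(T)\cup Anc(j)$. Since $u\in R$, Lemma \ref{lem:outside}(i) forces
$w\in Anc(T)$. Now \eqref{eq:family} gives $w\in R$.
\item The walk continues as $u\leftarrow u'$. Then $u'\in U$. If $u\in Anc(T)$, apply
\eqref{eq:family} to $Fa_u$. If $u\notin Anc(T)\cup Anc(j)$, apply Lemma \ref{lem:outside}(ii) to the
edge $u'\to u$. In both cases $u'\in R$. The remaining case $u\in Anc(j)\setminus Anc(T)$ cannot occur.
Indeed, as $u\ne j$, it would have a child in $Anc(j)\setminus Anc(T)$, contrary to
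Lemma \ref{lem:outside}(i).
\end{enumerate}
By induction $j\in R$, a contradiction. This proves the second assertion of the theorem.

If $I$ and $J$ are d-connected given $T$, so are some $i\in I$ and $j\in J$. The relation
$\bm X_I\indep\bm X_J\mid\bm X_T$ would imply $\Mom(i)$ for this $j$. Hence a.e.\ $B$ is faithful.

It remains to prove closedness. The density $\prod_lf_l(((I-B)x)_l)$ depends continuously on $B$ in
$L^1(\R^p)$, and so do its marginal densities $\pi_S$. A CI relation is an a.e.\ identity
$\pi_{I\cup J\cup T}\,\pi_T=\pi_{I\cup T}\,\pi_{J\cup T}$. It passes to the limit along a.e.\ convergent
subsequences (see also \cite{Lauritzen}). The unfaithful set is thus a finite union of closed sets.
\hfill\qed

\end{document}
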